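# Optimal Spectral Distribution of the Error in Covariance Estimation under Cross–Sectional Dependence

Claude

*Autonomous unpublished manuscript*

Let $\hat{\mathbf T}$ be an estimator of $\mathbf T$ computed from the $p\times n$ panel $\mathbf T^{1/2}\mathbf X$, and consider the error matrix

$$\sqrt{\frac np}\,\big(\hat{\mathbf T}-\mathbf T\big).$$

Here $\mathbf X$ has i.i.d. standardized real entries, $p\to\infty$, $p/n\to0$, and the spectral distribution of $\mathbf T$ converges to some $H\ne\delta_0$. For normal data, an explicit formula is obtained for the largest proportion of eigenvalues of the error matrix that can be kept in $[-x,x]$, in the local asymptotic minimax sense. Under a fourth moment condition, this proportion is attained by slightly shrinking the sample eigenvalues above a data-driven cutoff. The sample covariance matrix attains it exactly when $x$ is at least a critical level, which may be infinite. When $H$ has no mass at zero, the critical level vanishes if and only if $1/t$ is $H$-integrable and, for every $a$, its largest fraction $a$ of values carries at most a share $\sqrt a$ of its mean. By contrast, for normal data the sample covariance matrix is optimal for every absolute moment of the limiting error spectrum, whatever $H$ is.

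AMS subject classifications: 60B20, 62H12, 62C20; 46L54.

Key words: Anderson's inequality, Eigenvalue shrinkage, Free convolution, Local asymptotic minimax, Sample covariance matrix, Wegner estimate.

## 1. Introduction

The spectrum of a large sample covariance matrix is well understood when the sample size $n$ is much larger than the dimension $p$. Let $\mathbf Z=\mathbf T^{1/2}\mathbf X$ be a panel whose cross–sectional dependence is described by $\mathbf T$, and put

$$\mathbf S_n=\frac1n\mathbf Z\mathbf Z^T,\qquad \mathbf A=\sqrt{\frac np}\,(\mathbf S_n-\mathbf T).\tag{1.1}$$

Bai and Yin [4] obtained the semicircle law for $\mathbf A$ when $\mathbf T=\mathbf I$. Pan and Gao [19] found the limiting spectral distribution for general $\mathbf T$; see also [5] and [23].

This paper looks at that limit from the side of estimation. The matrix $\mathbf A$ is the error of one particular estimator, and the law in [19] tells us how many of its singular values fall below each level. It is natural to ask whether another estimator can do better. The question has a direct meaning for panels. The $(k+1)$-th largest singular value of $\hat{\mathbf T}-\mathbf T$ is its distance, in spectral norm, from the matrices of rank at most $k$. It therefore measures the error that remains when $k$ common factors are disregarded.

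Classical efficiency theory does not answer this question. The local asymptotic minimax theorem [12] rests on Anderson's inequality [3], which needs a loss with convex sublevel sets, and an intermediate singular value is not such a loss. Indeed, the answer depends on $\mathbf T$. Informally, a direction of unusually large variance creates two large eigenvalues of $\mathbf A$, one of each sign. A deliberate bias in that direction spoils only one eigenvalue, and separates the direction from all the others.

The closest existing studies are of three kinds. For the error of $\mathbf S_n$ itself, the order of the spectral norm was found in [15] and its first-order value in [13]. Minimax rates, up to constant factors, are given in [18] for unitarily invariant norms and in [17] for Bayesian procedures. Optimal eigenvalue shrinkage is derived in [16] for the Frobenius loss, and in [10] and [9] for finitely many spikes, the latter when $p/n\to0$. Finally, Aizenman et al. [1] bound the mean number of eigenvalues that a Gaussian matrix plus an arbitrary fixed matrix has in an interval. Their estimate is for a constant variance profile and is sharp up to a constant factor. Related bounds for free convolutions are in [6] and [22]. We know of no earlier exact minimax result for the spectral distribution of the error.

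The contributions of this paper are the following.

- For normal data and every limiting population spectrum $H\neq\delta_0$, we find the exact local minimax value of the spectral distribution of the error at each level, and an explicit estimator that attains it. When $H$ has no atoms, an oracle choosing the eigenvalues to attach to the sample eigenvectors can do no better.
- We determine when the law in [19] is optimal. It is always optimal if the support of $H$ lies in some interval $[t,2t]$, and the factor 2 cannot be increased.
- The main tool is an asymptotically sharp bound on the proportion of eigenvalues in $[-x,x]$ for a rank-one variance profile and an arbitrary additive deformation. It takes the place of Anderson's inequality.

Section 2 states the optimal distribution and compares it with the law of $\mathbf A$. Section 3 treats oracle shrinkage and other losses. Section 4 contains a short discussion, and the proofs are in Section 5.

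## 2. Large sample theory

Write $\theta=\sqrt{p/n}$. For a $p\times p$ symmetric matrix $\mathbf B$, let $F^{\mathbf B}$ be the measure with mass $1/p$ at each eigenvalue, and let $G^{\mathbf B}(x)=F^{\mathbf B}([-x,x])$. We use the following conditions.

1) The entries $X_{ij}$ of $\mathbf X$ are i.i.d. and real, with $EX_{11}=0$, $EX_{11}^2=1$ and $EX_{11}^4<\infty$.

2) $p\to\infty$, $n=n(p)$ and $p/n\to0$.

3) $\mathbf T$ is nonrandom and nonnegative definite, and $F^{\mathbf T}$ converges weakly to a probability measure $H\ne\delta_0$.

Under these conditions, Theorem 1 of [19] states that $F^{\mathbf A}$ converges almost surely to the law $F_H$ with Stieltjes transform $-\int(z+ts(z))^{-1}dH(t)$. Here $s(z)$ is the unique solution in $\mathbb C^+$ of $s(z)=-\int t(z+ts(z))^{-1}dH(t)$. Put $G(x)=F_H([-x,x])$.

An estimator is any measurable function $\hat{\mathbf T}$ of $\mathbf Z$ with values in the symmetric matrices. Its normalized error is $\boldsymbol\Delta=\theta^{-1}(\hat{\mathbf T}-\mathbf T)$. For $x,\ell,r>0$ define

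$$\phi_\ell(t)=\frac1\ell\Big(\frac1t-\frac1\ell\Big)_+,\qquad g_\ell(r)=\int\arctan\big(r\phi_\ell(t)\big)\,dH(t),$$

where the integrand equals $\pi/2$ at $t=0$, and

$$V_\ell(x)=\frac2\pi\inf_{r>0}\Big\{\frac{x^2}{r}+g_\ell(r)\Big\},\qquad V(x)=\sup_{\ell>0}V_\ell(x).\tag{2.1}$$

Let $\hat\ell$ be the smallest maximizer of $V_\ell(x)$ over $\ell\in[1/p,p]$ when $H$ is replaced by $F^{\mathbf S_n}$. Let $\hat{\mathbf P}$ be the spectral projection of $\mathbf S_n$ for $(\hat\ell,\infty)$, and set

$$\hat{\mathbf T}_x=\mathbf S_n-\sqrt\theta\,\hat\ell\,\hat{\mathbf P}.\tag{2.2}$$

For the lower bounds, fix any sequence $\mathbf T_0$ satisfying 3) and any $\gamma=\gamma_p\to0$ with $\gamma/\theta\to\infty$. Define the shrinking neighbourhoods

$$\mathcal T_p=\{\mathbf T:(1-\gamma)\mathbf T_0\le\mathbf T\le(1+\gamma)\mathbf T_0\}.$$

Every sequence $\mathbf T\in\mathcal T_p$ satisfies 3) with the same $H$.

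**Theorem 1.** *Suppose that 1)–3) hold, and let $x>0$.*

(a) *For the estimator $\hat{\mathbf T}_x$, $G^{\boldsymbol\Delta}(x)\to V(x)$ with probability one.*

(b) *If $X_{11}$ is normal, then for every $\varepsilon>0$ and every sequence of estimators, which may depend on $x$ and $\mathbf T_0$,*

$$\inf_{\mathbf T\in\mathcal T_p}P_{\mathbf T}\big(G^{\boldsymbol\Delta}(x)>V(x)+\varepsilon\big)\to0 .$$

**Remark 1.** If $V(x)>\beta>0$, then (2.2) keeps the $\lceil\beta p\rceil$-th smallest singular value of $\hat{\mathbf T}-\mathbf T$ at or below $x\theta$. If $V(x)<\beta$, no estimator does so throughout $\mathcal T_p$ for normal data. The price of (2.2) is an error of order $\sqrt\theta$ in the directions that are shrunk.

To compare $V$ with $G$, let $t^*\le\infty$ be the upper end of the support of $H$. Let $\lambda$ be the increasing quantile function of $H$ conditioned on $(0,\infty)$, and put $\Gamma(a)=\int_0^a ds/\lambda(s)$.

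**Theorem 2.** *Let $H\neq\delta_0$. There is $x_c\in[0,\infty]$ such that, for $x>0$,*

$$G(x)<V(x)\ \text{ if }x<x_c,\qquad G(x)=V(x)\ \text{ if }x\ge x_c .$$

*If $t^*=\infty$ then $x_c=\infty$, and otherwise $x_c\le2t^*$. Moreover, $x_c=0$ if and only if*

$$\Gamma(1)<\infty\quad\text{and}\quad\Gamma(a)\le\sqrt a\,\Gamma(1)\ \text{ for all }a\in[0,1].\tag{2.3}$$

**Remark 2.** If $H$ is supported in $[t,2t]$, then $\Gamma(a)/\Gamma(1)\le2a/(1+a)\le\sqrt a$, so (2.3) holds. For $H=a\delta_1+(1-a)\delta_t$ with $t>1$ and $0<a<1$, condition (2.3) reads $t\le1+a^{-1/2}$. Hence the factor 2 is the largest possible. For the spatial autoregression $\mathbf T=(\varrho^{|i-j|})$,

$$\frac{\Gamma(a)}{\Gamma(1)}=a+\frac{2|\varrho|}{1+\varrho^2}\,\frac{\sin\pi a}{\pi}.$$

Letting $a\to1$ shows that (2.3) fails whenever $|\varrho|>2-\sqrt3\approx0.27$.

**Remark 3.** The gain is not bounded by any constant factor. For $H=\frac12\delta_1+\frac12\delta_t$ we have $V(\sqrt2)\ge\frac12$ for all $t\ge 2$, whereas the median of $G$ tends to infinity with $t$. This is checked at the end of Step 6.

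Theorem 1(b) comes from the following estimate. Let $\sigma$ be the semicircle law on $[-2,2]$. Call a sequence of real symmetric $p\times p$ random matrices $\mathbf W$ *semicircular* if its law is invariant under orthogonal conjugation, $F^{\mathbf W}\to\sigma$ in probability, and $P(\|\mathbf W\|\le3)\to1$.

**Proposition 2.1.** *Let $\mathbf W$ be semicircular, and let $\mathbf C$ be nonrandom real $p\times p$ matrices with $F^{\mathbf C\mathbf C^T}\to H\ne\delta_0$. Then, for all $x,\varepsilon>0$,*

$$\sup_{\mathbf Y}P\big(G^{\mathbf Y+\mathbf C\mathbf W\mathbf C^T}(x)>V(x)+\varepsilon\big)\to0,$$

*where the supremum is over all nonrandom real symmetric matrices.*

The constant $V(x)$ cannot be lowered, since a smaller one would carry over to Theorem 1(b) and contradict Theorem 1(a).

## 3. Eigenvalue shrinkage and other losses

Theorem 1(b) concerns the worst matrix in a neighbourhood. For estimators that retain the sample eigenvectors, the same bound holds at each individual $\mathbf T$.

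**Theorem 3.** *Suppose that 2) and 3) hold, $X_{11}$ is standard normal, and $H$ has no atoms. Then, for each $x>0$,*

$$\sup\big\{G^{\boldsymbol\Delta}(x):\ \hat{\mathbf T}\text{ symmetric},\ \hat{\mathbf T}\mathbf S_n=\mathbf S_n\hat{\mathbf T}\big\}\to V(x)\quad\text{in probability}.$$

Although the quantiles of $F_H$ can be improved, its absolute moments cannot. This includes the nonconvex range $0<q<1$. As usual in local minimax theory, the loss is truncated first.

**Theorem 4.** *Suppose that 2) and 3) hold and $X_{11}$ is standard normal. Let $\rho(y)=|y|^q$ with $q>0$, or $\rho(y)=\log(1+y^2)$. For every sequence of estimators,*

$$\lim_{M\to\infty}\liminf_{p\to\infty}\sup_{\mathbf T\in\mathcal T_p}E_{\mathbf T}\int\min(\rho,M)\,dF^{\boldsymbol\Delta}\ \ge\ \int\rho\,dF_H ,$$

*with equality for $\hat{\mathbf T}=\mathbf S_n$.*

**Corollary 3.1.** *In the setting of Theorem 4, assume that $\int\log(1+t)\,dH(t)<\infty$. There is a single sequence of estimators such that*

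$$\sup_{\mathbf T\in\mathcal T_p}P_{\mathbf T}\big(G^{\boldsymbol\Delta}(x)<V(x)-\varepsilon\big)\to0\quad\text{for all }x,\varepsilon>0\tag{3.1}$$

*if and only if (2.3) holds. In that case $\mathbf S_n$ is such a sequence.*

## 4. Conclusions and discussion

The law $F_H$ has been examined as the error distribution of an estimator. For normal data it is optimal for all absolute moments, and it is optimal at level $x$ precisely when $x\ge x_c$. Under a logarithmic moment condition on $H$, an estimator that is best at all levels exists only when the sample covariance matrix is one.

The lower bounds are proved for normal data, so they also apply to any model containing the normal one. They are not claimed for a fixed non-normal distribution. The results concern fixed proportions of the spectrum and say nothing about its extreme eigenvalues. The case $p/n\to c>0$ is left for future work.

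## 5. Proofs

The argument has eight steps. Steps 1 and 2 express eigenvalue counts through a functional of a probability measure. Step 3 solves the resulting extremal problem and is the core of the proof. Steps 4 and 5 prove Theorem 1, and Steps 6–8 prove the remaining results.

We write $\|\cdot\|$ for the spectral norm and $\|\mathbf B\|_2=(p^{-1}\mathrm{tr}\,\mathbf B\mathbf B^*)^{1/2}$. The rank inequality says that a perturbation of rank $k$ changes a spectral distribution function by at most $k/p$. We also use the following known facts.

**(F1)** For compactly supported $\mu$, the free convolution $\mu\boxplus\sigma$ has density at most $1/\pi$, and its Stieltjes transform satisfies $m(z)=\int(y-z-m(z))^{-1}d\mu(y)$. See [20] and [6].

**(F2)** Let $\xi$ have law $\sigma$ and be free from the $p\times p$ matrices, under a trace $\tau$ extending $p^{-1}\mathrm{tr}$. Let $\mathbf W$ be semicircular, $f$ continuous, and $\mathbf Y=\mathbf Y^T$ and $\mathbf C$ nonrandom with bounded norms. Then $p^{-1}\mathrm{tr}f(\mathbf Y+\mathbf C\mathbf W\mathbf C^T)-\tau f(\mathbf Y+\mathbf C\xi\mathbf C^T)\to0$ in probability. This is asymptotic freeness; see [7].

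**(F3)** For standard normal entries, $\theta^{-1}(n^{-1}\mathbf X\mathbf X^T-\mathbf I)$ is semicircular and has norm at most $2+o_P(1)$. See [4] and [8].

**(F4)** A function of a Haar matrix in $SO(p)$ that is 1-Lipschitz for $\|\cdot\|_2$ deviates from its mean by more than $\varepsilon$ with probability at most $4\exp(-c\varepsilon^2p^2)$, where $c>0$ is absolute. See [2, Section 4.4].

### 5.1. Step 1: Free convolution on the extended line

Since the deformations are unbounded, we work in the compact space $\mathcal P$ of probability measures on $[-\infty,\infty]$. For $\omega=u+iv$ with $v\ge0$, put

$$a_\omega(y)=\arctan\frac{y-u}{v}.$$

This is read as $\frac\pi2\mathrm{sgn}(y-u)$ if $v=0$, and as $\pm\frac\pi2$ at $y=\pm\infty$. The function $(y-\omega)^{-1}$ is zero at $y=\pm\infty$. The next lemma extends the subordination of [6] to $\mathcal P$.

**Lemma 1.** *For $\mu\in\mathcal P$ and $\operatorname{Im}z\ge0$ there is a unique $\omega=\omega(\mu,z)$ with $\operatorname{Im}\omega\ge0$ such that*

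$$\int|y-\omega|^{-2}d\mu(y)\le1,\qquad\omega-z=\int(y-\omega)^{-1}d\mu(y).\tag{5.1}$$

*Both $\omega(\mu,z)$ and*

$$N(\mu,z)=\int a_\omega\,d\mu+\tfrac12\operatorname{Im}(\omega-z)^2$$

*are continuous in $(\mu,z)$. For compactly supported $\mu$, $N(\mu,z)=\int a_z\,d(\mu\boxplus\sigma)$. In general, with $\omega_s=\omega((1-s)\mu+s\mu',z)$,*

$$N(\mu,z')-N(\mu,z)=-\operatorname{Im}\int_z^{z'}\big(\omega(\mu,\zeta)-\zeta\big)\,d\zeta,\tag{5.2}$$

$$N(\mu',z)-N(\mu,z)=\int_0^1\!\!\int a_{\omega_s}\,d(\mu'-\mu)\,ds.\tag{5.3}$$

*Proof.* Two distinct solutions would satisfy $\int(y-\omega)^{-1}(y-\omega')^{-1}d\mu=1$. Equality in the Cauchy–Schwarz inequality then gives $\omega'=\bar\omega$. So both are real and equal, a contradiction.

Suppose that $(\mu_j,z_j)\to(\mu,z)$ and that solutions $\omega_j$ exist. They are bounded, since $|\omega_j-z_j|\le1$. Realize $\mu_j$ by random variables converging almost surely. Any limit point $\omega$ satisfies the first condition in (5.1) by Fatou's lemma, and the second by boundedness in $L^2$.

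For compactly supported $\mu$ and $\operatorname{Im}z>0$, (F1) supplies the solution $\omega=z+m(z)$. The inequality in (5.1) is then strict, as one sees by taking imaginary parts. Such pairs $(\mu,z)$ are dense, so $\omega$ exists everywhere and is continuous. By (5.1), $\mu$ has no atom at $\omega$, and hence $N$ is continuous too.

For the same dense set of pairs, the expression

$$\int\log(\omega-y)\,d\mu(y)+\tfrac12(\omega-z)^2\tag{5.4}$$

is stationary in $\omega$ at the solution. Its total derivative in $z$ is therefore $-m(z)$. Comparison at infinity shows that it equals $\int\log(z-y)\,d(\mu\boxplus\sigma)(y)$. Imaginary parts give the formula for $N$, and stationarity gives (5.2) and (5.3). These identities extend by dominated convergence, because for $0<s<1$ neither $\mu$ nor $\mu'$ has an atom at $\omega_s$. ∎

We abbreviate $\omega(\mu)=\omega(\mu,0)$ and $N(\mu)=N(\mu,0)$. The reflection $\check\mu$ of $\mu$ satisfies $\omega(\check\mu)=-\overline{\omega(\mu)}$ and $N(\check\mu)=-N(\mu)$.

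### 5.2. Step 2: Counting eigenvalues

Let $n_+$ and $n_{\ge}$ denote the numbers of positive and of nonnegative eigenvalues.

**Lemma 2.** *Let $\mathbf W$ be semicircular, and let $\mathbf D$ be nonrandom and symmetric with $F^{\mathbf D}\to\mu$ in $\mathcal P$. Then $p^{-1}n_+(\mathbf W+\mathbf D)$ and $p^{-1}n_\ge(\mathbf W+\mathbf D)$ tend in probability to $\frac12+N(\mu)/\pi$.*

*Proof.* Obtain $\mathbf D_L$ and $\mu_L$ by clipping the spectrum to $[-L,L]$, where $L>3$. Assume that $\|\mathbf W\|\le3$. On the spectral subspace $\{|\mathbf D|>L\}$, the blocks of $\mathbf W+\mathbf D$ and $\mathbf W+\mathbf D_L$ have the same inertia, and their inverses have norm at most $1/(L-3)$. The two Schur complements differ in norm by at most $\delta=18/(L-3)$. Hence

$$n_+(\mathbf W+\mathbf D_L-\delta\mathbf I)\le n_+(\mathbf W+\mathbf D)\le n_\ge(\mathbf W+\mathbf D)\le n_\ge(\mathbf W+\mathbf D_L+\delta\mathbf I).$$

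By (F1) and (F2), the outer terms divided by $p$ are asymptotically within $\delta/\pi$ of $\frac12+N(\mu_L)/\pi$. Let $L\to\infty$ and use the continuity of $N$. ∎

Fix $x>0$, and let $\nu$ be the image of $H$ under $t\mapsto x/t\in(0,\infty]$. For invertible $\mathbf C$, put $\mathbf B=x(\mathbf C^T\mathbf C)^{-1}$ and $\mathbf Y'=\mathbf C^{-1}\mathbf Y(\mathbf C^{-1})^T$. Sylvester's law of inertia gives

$$p\,G^{\mathbf Y+\mathbf C\mathbf W\mathbf C^T}(x)=n_\ge(\mathbf W+\mathbf Y'+\mathbf B)-n_+(\mathbf W+\mathbf Y'-\mathbf B).\tag{5.5}$$

If $F^{\mathbf C\mathbf C^T}\to H$, then $F^{\mathbf B}\to\nu$. A singular $\mathbf C$ can be replaced by an invertible matrix so close to it that $\mathbf C\mathbf W\mathbf C^T$ changes by $o_P(1)$ in norm. This is harmless, because all the limits below are continuous in $x$.

Taking $\mathbf Y=0$, we find that $G^{\mathbf C\mathbf W\mathbf C^T}(x)\to\frac2\pi N(\nu)$ in probability. By (F3) this applies to $\mathbf A$ with normal data. Therefore

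$$G(x)=\frac2\pi N(\nu).\tag{5.6}$$

### 5.3. Step 3: The extremal problem

For real $u$ and $v\ge0$ define

$$\Psi(u,v)=uv+\int\arctan\frac{(b-u)_+}{v}\,d\nu(b),\qquad\psi(u)=\inf_{v\ge0}\Psi(u,v),$$

where $\Psi(u,0)=\frac\pi2\nu((u,\infty])$. The function $\Psi(u,\cdot)$ is convex and continuous. The substitutions $u=x/\ell$ and $r=x^2/(uv)$ show that

$$\psi(x/\ell)=\tfrac\pi2V_\ell(x).$$

Call $\ell$ *maximizing* if $V_\ell(x)=V(x)$.

**Lemma 3.** (i) *$V_\ell(x)$ is jointly continuous in $(\ell,x,H)$. The function $V$ is continuous on $(0,\infty)$, and $V(x)>H(\{0\})$.*

(ii) *If $H_j\to H$ and $\ell_j$ tends to $0$ or $\infty$, then $\limsup V_{\ell_j}(x;H_j)\le H(\{0\})$. In particular, a maximizing $\ell$ exists.*

(iii) *A maximizing $\ell$ is not an atom of $H$.*

*Proof.* (i) The function $g_\ell(r)$ is jointly continuous in $(\ell,r,H)$, nondecreasing in $r$, and at most $\frac\pi2H([0,\ell))$. So the infimum in (2.1) is within $x^2/R$ of the infimum over $[2x^2/\pi,R]$. This gives joint continuity. It also shows that $V_\ell(x)>H(\{0\})$ whenever $H((0,\ell))>0$. Since $V(x)$ is nondecreasing and $V(x)/x^2$ is nonincreasing, $V$ is continuous.

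(ii) If $\ell_j\to0$, use $V_{\ell_j}\le H_j([0,\ell_j])$. If $\ell_j\to\infty$, then $\limsup g_{\ell_j}(r)\le\frac\pi2H(\{0\})$ for each fixed $r$. Now let $r\to\infty$.

(iii) Suppose that $u>0$ maximizes $\psi$ and that $\alpha=\nu(\{u\})>0$. By (i), $\nu((u,\infty))>0$. So $\Psi(u,\cdot)$ is strictly convex and has a unique minimizer $v\ge0$. By convexity, minimizers $v_\delta$ of $\Psi(u+\delta,\cdot)$ tend to $v$ as $\delta\to0$. Also,

$$0\ge\psi(u+\delta)-\psi(u)\ge\Psi(u+\delta,v_\delta)-\Psi(u,v_\delta).$$

If $v>0$, the one-sided derivatives must satisfy $\partial_u^+\Psi(u,v)\le0\le\partial_u^-\Psi(u,v)$. This is impossible, since $\partial_u^+\Psi-\partial_u^-\Psi=\alpha/v$. If $v=0$ and $\delta<0$, the right-hand side is at least $\alpha\arctan(|\delta|/v_\delta)-|\delta|v_\delta$. This is positive for small $|\delta|$, again a contradiction. ∎

We next record what is needed about the pair $\mathbf Y'\mp\mathbf B$. For symmetric $\mathbf D$ and $\mathbf D'$,

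$$\mathrm{tr}\arctan(\mathbf D+2\mathbf D')-\mathrm{tr}\arctan\mathbf D\le2\,\mathrm{tr}\arctan\mathbf D'_+ .\tag{5.7}$$

This is an inequality of Rotfel'd type [21], and it has a short proof. By monotonicity, replace $\mathbf D'$ by its positive part, and add its rank-one spectral components one at a time. A component of size $2\beta$ moves the eigenvalues across intervals with disjoint interiors and total length $2\beta$. The integral of $(1+y^2)^{-1}$ over such a set is at most $2\arctan\beta$.

Let $\mathcal K$ be the set of pairs $(\mu_1,\mu_2)\in\mathcal P^2$ such that, for all real $c,u$ and all $v>0$,

$$\int a_{c+u+iv}\,d\mu_2-\int a_{c-u+iv}\,d\mu_1\le2\int\arctan\frac{(b-u)_+}{v}\,d\nu(b).\tag{5.8}$$

The set $\mathcal K$ is convex, compact, and invariant under a common translation of $\mu_1$ and $\mu_2$. By (5.7), it contains every limit point of $(F^{\mathbf Y'-\mathbf B},F^{\mathbf Y'+\mathbf B})$ when $F^{\mathbf B}\to\nu$.

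For real $c,u$, let $\mu_1^{c,u}$ and $\mu_2^{c,u}$ be the images of $\nu$ under the maps that send $b$ to $c-b$ and $c+b$, respectively, if $b>u$, and to $+\infty$ otherwise. The scalar case of (5.7) shows that this pair belongs to $\mathcal K$. In particular $(\check\nu,\nu)\in\mathcal K$. Write

$$\nu_u=\mu_2^{0,u},\qquad J(\mu_1,\mu_2)=N(\mu_2)-N(\mu_1).$$

**Lemma 4.** (i) *$\max_{\mathcal K}J=\pi V(x)$. In particular, $G(x)\le V(x)$.*

(ii) *If $\ell$ is maximizing and $u=x/\ell$, then $\frac2\pi N(\nu_u)-H((\ell,\infty))=V(x)$.*

(iii) *$G(x)=V(x)$ if and only if some maximizing $\ell$ satisfies $\ell\ge t^*$.*

*Proof. Lower bound.* Fix $u>0$ and let $\omega(\nu_u)=u^*+iv^*$. We claim that, for some $v\ge0$,

$$uv+\int a_{u+iv}\,d\nu_u\le N(\nu_u).\tag{5.9}$$

Suppose first that $u^*\le u$. Since $\nu_u$ is carried by $(u,\infty]$, the function $w\mapsto wv^*+\int a_{w+iv^*}d\nu_u$ is concave on $(-\infty,u]$. By (5.1), its derivative vanishes at $u^*$, where its value is $N(\nu_u)$. Thus (5.9) holds with $v=v^*$.

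Suppose next that $u^*>u$. By (5.1), $\operatorname{Re}\omega(\nu_u,i\eta)\to0$ as $\eta\to\infty$. Take the first $\eta>0$ at which this real part equals $u$, and write $\omega(\nu_u,i\eta)=u+iv$. Then (5.2) gives

$$uv+\int a_{u+iv}\,d\nu_u=N(\nu_u,i\eta)+u\eta=N(\nu_u)-\int_0^\eta\big(\operatorname{Re}\omega(\nu_u,is)-u\big)\,ds\le N(\nu_u).$$

This proves the claim.

Let $\alpha=\nu((0,u])$. The left-hand side of (5.9) equals $\Psi(u,v)+\frac\pi2\alpha$. The measure $\mu_1^{0,u}$ is $\check\nu_u$ with mass $\alpha$ moved from $-\infty$ to $+\infty$. Consequently

$$J(\mu_1^{0,u},\nu_u)=2N(\nu_u)-\pi\alpha\ge2\psi(u),\tag{5.10}$$

and so $\max_{\mathcal K}J\ge\pi V(x)$.

*Upper bound.* Let $(\mu_1,\mu_2)$ maximize the continuous function $J$ on $\mathcal K$, and write $\omega_j=\omega(\mu_j)$. By (5.2), the derivative of $J$ under a common translation is $\operatorname{Im}\omega_2-\operatorname{Im}\omega_1$, which must vanish. Hence

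$$\omega_1=c-u+iv,\qquad\omega_2=c+u+iv$$

for some real $c,u$ and some $v\ge0$. For $w\ge0$ put

$$\Theta(w)=2uw+\int a_{c+u+iw}\,d\mu_2-\int a_{c-u+iw}\,d\mu_1 .$$

Then $\Theta(v)=J(\mu_1,\mu_2)$, and (5.8) gives $\Theta(w)\le2\Psi(u,w)$ for all $w\ge0$. The real part of (5.1) yields

$$\Theta'(v)=2u-\operatorname{Re}\omega_2+\operatorname{Re}\omega_1=0 .$$

If $v=0$, this is a right derivative, justified by dominated convergence since $\int|y-\omega_j|^{-1}d\mu_j\le1$.

Now move along the segment from $(\mu_1,\mu_2)$ to $(\mu_1^{c,u},\mu_2^{c,u})$, which stays in $\mathcal K$. Neither $\mu_j$ nor $\mu_j^{c,u}$ has an atom at $\omega_j$. By (5.3), the initial derivative of $J$ is therefore

$$\int a_{\omega_2}\,d(\mu_2^{c,u}-\mu_2)-\int a_{\omega_1}\,d(\mu_1^{c,u}-\mu_1)=2\Psi(u,v)-\Theta(v).$$

This cannot be positive, so

$$\Theta(v)=2\Psi(u,v).\tag{5.11}$$

The convex function $2\Psi(u,\cdot)$ thus lies above $\Theta$ and touches it at a point where $\Theta'=0$. Hence $v$ minimizes $\Psi(u,\cdot)$, and $J(\mu_1,\mu_2)=2\psi(u)$.

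We have $\psi(u)=-\infty$ for $u<0$, and $\psi(0)=\frac\pi2H(\{0\})$. The lower bound and Lemma 3(i) therefore force $u>0$. This proves (i), where $G\le V$ follows from (5.6).

Part (ii) follows from (5.10), part (i) and Lemma 3(iii).

If a maximizing $\ell$ satisfies $\ell\ge t^*$, then $\nu_u=\nu$, so (ii) and (5.6) give $G(x)=V(x)$. Conversely, if $G(x)=V(x)$, then $(\check\nu,\nu)$ maximizes $J$. The preceding argument applies to it with $c=0$ and shows that $\ell=x/u$ is maximizing. Equation (5.11) becomes

$$\int\arctan\frac{b-u}{v}\,d\nu(b)=\int\arctan\frac{(b-u)_+}{v}\,d\nu(b).$$

Hence $\nu((0,u))=0$, that is, $\ell\ge t^*$. ∎

### 5.4. Step 4: Proof of Proposition 2.1 and Theorem 1(b)

Take any sequence $\mathbf Y$. Every subsequence has a further subsequence along which $(F^{\mathbf Y'-\mathbf B},F^{\mathbf Y'+\mathbf B})$ converges to a pair in $\mathcal K$. By (5.5) and Lemma 2, $G^{\mathbf Y+\mathbf C\mathbf W\mathbf C^T}(x)$ then converges in probability to $J/\pi$, which is at most $V(x)$. This proves Proposition 2.1.

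For Theorem 1(b) we use the conjugate prior. Let $n_0=\lceil\sqrt{np}/\gamma\rceil$, so that $n_0/n\to0$ and $\sqrt{p/n_0}=o(\gamma)$. Let $\boldsymbol\Omega$ be Wishart with $n_0$ degrees of freedom and mean $\mathbf I$, and put

$$\mathbf T=\mathbf T_0^{1/2}\boldsymbol\Omega^{-1}\mathbf T_0^{1/2}.$$

By (F3), $P(\mathbf T\in\mathcal T_p)\to1$. Given $\boldsymbol\Omega$, generate the columns of $\mathbf Z$ as $\mathbf T_0^{1/2}\boldsymbol\zeta_j$, where the $\boldsymbol\zeta_j$ are independent $N(0,\boldsymbol\Omega^{-1})$ vectors. Define

$$\mathbf R=\frac1{n_0+n}\Big(n_0\mathbf I+\sum_{j=1}^n\boldsymbol\zeta_j\boldsymbol\zeta_j^T\Big),\qquad\tilde{\mathbf S}=\mathbf R^{1/2}\boldsymbol\Omega\mathbf R^{1/2}.$$

The posterior density of $\boldsymbol\Omega$ is proportional to

$$(\det\boldsymbol\Omega)^{(n_0+n-p-1)/2}\exp\{-\tfrac12(n_0+n)\,\mathrm{tr}\,\mathbf R\boldsymbol\Omega\}.$$

Thus $\tilde{\mathbf S}$ is Wishart with $n_0+n$ degrees of freedom and mean $\mathbf I$, and it is independent of the $\boldsymbol\zeta_j$. By (F3), $\mathbf W=\theta^{-1}(\mathbf I-\tilde{\mathbf S}^{-1})$ is semicircular. With $\mathbf C=\mathbf T_0^{1/2}\mathbf R^{1/2}$, every estimator satisfies

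$$\boldsymbol\Delta=\mathbf Y+\mathbf C\mathbf W\mathbf C^T,\qquad\mathbf Y=\theta^{-1}(\hat{\mathbf T}-\mathbf C\mathbf C^T),\tag{5.12}$$

and $(\mathbf Y,\mathbf C)$ is independent of $\mathbf W$.

Both $\boldsymbol\Omega$ and $\tilde{\mathbf S}$ tend to $\mathbf I$ in norm in probability. Hence so does $\mathbf R$, and $F^{\mathbf C\mathbf C^T}\to H$ in probability. Proposition 2.1, applied conditionally on $(\mathbf Y,\mathbf C)$, shows that the event $G^{\boldsymbol\Delta}(x)>V(x)+\varepsilon$ has prior-averaged probability tending to zero. Since the prior mass of $\mathcal T_p$ tends to one, Theorem 1(b) follows.

### 5.5. Step 5: Proof of Theorem 1(a)

For $\ell>0$ let $\mathbf Q_\ell=1(\mathbf T\le\ell)$. Then $\mathbf Q_\ell\mathbf A\mathbf Q_\ell$ is the matrix (1.1) for the population covariance $\mathbf T\mathbf Q_\ell$. We work on an event of probability one on which the theorem of [19] holds for $\mathbf T$, and for $\mathbf T\mathbf Q_\ell$ whenever $\ell$ is not an atom of $H$. Such an event is obtained from a countable dense set of $\ell$ and the rank inequality.

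Given $\varepsilon>0$, the tightness of $F^{\mathbf A}$ provides $L$ such that, for large $p$, we have $\mathbf A=\mathbf A_1+\mathbf A_2$ with $\|\mathbf A_1\|\le L$ and $\operatorname{rank}\mathbf A_2\le\varepsilon p$. The matrix

$$(\mathbf S_n+\mathbf I)^{-1}-(\mathbf T+\mathbf I)^{-1}=-\theta(\mathbf S_n+\mathbf I)^{-1}\mathbf A(\mathbf T+\mathbf I)^{-1}$$

has norm at most one, and at most $\varepsilon p$ of its singular values exceed $\theta L$. So it tends to zero in $\|\cdot\|_2$. By polynomial approximation, $\|f(\mathbf S_n)-f(\mathbf T)\|_2\to0$ for every continuous $f$ on $[0,\infty]$. It follows that $F^{\mathbf S_n}\to H$, and that

$$\|1(\mathbf S_n\le\ell_p)-\mathbf Q_\ell\|_2\to0\quad\text{if }\ell_p\to\ell\text{ and }H(\{\ell\})=0.\tag{5.13}$$

By Lemma 3, every subsequence has a further subsequence along which $\hat\ell$ tends to a maximizing $\ell$, which is not an atom. The error of (2.2) is

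$$\boldsymbol\Delta=\mathbf A-K\hat{\mathbf P},\qquad K=\hat\ell/\sqrt\theta\to\infty .$$

The matrix $\mathbf A_1-K\hat{\mathbf P}$ has $\operatorname{rank}\hat{\mathbf P}$ eigenvalues that are at most $L-K$. By the Schur complement formula, its other eigenvalues are within $O(L^2/K)$ of those of the compression of $\mathbf A_1$ to $\ker\hat{\mathbf P}$. Also, (5.13) gives

$$\|(\mathbf I-\hat{\mathbf P})\mathbf A_1(\mathbf I-\hat{\mathbf P})-\mathbf Q_\ell\mathbf A_1\mathbf Q_\ell\|_2\to0 .$$

Apply (5.6) to $\mathbf T\mathbf Q_\ell$, for which $\nu$ becomes $\nu_u$ with $u=x/\ell$. Subtracting the zero eigenvalues that come from the discarded directions, and letting $\varepsilon\to0$, we obtain

$$G^{\boldsymbol\Delta}(x)\to\frac2\pi N(\nu_u)-H((\ell,\infty)).$$

By Lemma 4(ii), the limit is $V(x)$. This completes the proof of Theorem 1.

### 5.6. Step 6: Proof of Theorem 2

If $t^*=\infty$, Lemma 4 gives $G(x)<V(x)$ for all $x$. If $t^*<\infty$, then (F3) shows that $G(x)=1=V(x)$ for $x\ge2t^*$. We next use a variation-diminishing argument in the manner of [14].

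Fix $\ell<\ell'$, and put $\chi=g_{\ell'}-g_\ell$ and $y_0=1/(\ell\ell')$. For each $t>0$, either $\phi_\ell(t)\le\phi_{\ell'}(t)\le y_0$ or $y_0\le\phi_{\ell'}(t)\le\phi_\ell(t)$, according as $1/t$ is below or above $1/\ell+1/\ell'$. Hence

$$\frac{1+r^2y_0^2}{r}\,\chi(r)=\int_{(0,\infty)}\int_{\phi_\ell(t)}^{\phi_{\ell'}(t)}\frac{1+r^2y_0^2}{1+r^2y^2}\,dy\,dH(t)\tag{5.14}$$

is nondecreasing in $r$. In particular, once $\chi$ is nonnegative it stays so.

We claim that $V_{\ell'}(x)\ge V_\ell(x)$ implies $V_{\ell'}(x')\ge V_\ell(x')$ for $x'>x$. Let $r$ and $r'$ in $(0,\infty]$ attain the infima defining $V_\ell(x)$ and $V_{\ell'}(x')$, respectively. The hypothesis gives $\chi(r)\ge0$. If $r'\ge r$, then $\chi(r')\ge0$ and the claim follows. If $r'<r$, then

$$\tfrac\pi2V_{\ell'}(x')\ge\tfrac\pi2V_{\ell'}(x)+\frac{x'^2-x^2}{r'}\ge\tfrac\pi2V_\ell(x)+\frac{x'^2-x^2}{r}\ge\tfrac\pi2V_\ell(x').$$

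By Lemma 4(iii), the equality $G=V$ therefore persists as $x$ increases. Since $G$ and $V$ are continuous, $x_c$ exists.

It remains to decide when $x_c=0$. Put $h=H((0,\infty))$ and

$$\kappa(\ell)=\int_{(0,\infty)}\phi_\ell\,dH=h\max_{0\le a\le1}\Big\{\frac{\Gamma(a)}{\ell}-\frac a{\ell^2}\Big\}.$$

Then $\sup_\ell\kappa(\ell)=h\sup_{a>0}\Gamma(a)^2/(4a)$. When $\Gamma(1)<\infty$, the maximum in $\kappa(\ell)$ occurs at $a=1$ exactly when $\ell\ge t^*$. Let $\kappa_0=h\Gamma(1)^2/4$.

Suppose that (2.3) holds, so that $\kappa\le\kappa_0$. At $\ell_0=2/\Gamma(1)$, the choice $a=1$ already gives $\kappa_0$. Thus $\ell_0\ge t^*$ and $\kappa(\ell_0)=\kappa_0$. For $\ell<\ell'=\ell_0$, the function (5.14) starts from $\kappa_0-\kappa(\ell)\ge0$ at $r=0$. Hence $V_\ell\le V_{\ell_0}$ everywhere, and Lemma 4(iii) gives $x_c=0$.

Suppose that (2.3) fails and $t^*<\infty$. We show that some $\ell$ with $H((0,\ell))>0$ satisfies

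$$g_\ell(r)>\sup_{\ell'\ge t^*}g_{\ell'}(r)\quad\text{for all small }r.\tag{5.15}$$

If $\Gamma(1)<\infty$, choose $\ell$ with $\kappa(\ell)>\kappa_0$. Then

$$g_\ell(r)=\tfrac\pi2H(\{0\})+r\kappa(\ell)+o(r),\qquad g_{\ell'}(r)\le\tfrac\pi2H(\{0\})+r\kappa_0\quad(\ell'\ge t^*).$$

If $\Gamma(1)=\infty$, choose $\ell=t^*/2$. We have $\phi_{\ell'}(t)\le1/(t^*t)$ for $\ell'\ge t^*$. The difference $\phi_\ell(t)-1/(t^*t)$ is bounded below and has infinite integral over $(0,\infty)$, so Fatou's lemma gives (5.15).

As $x\to0$, $V_\ell(x)\to H(\{0\})$, and hence the minimizing $r$ tends to zero. By (5.15), no $\ell'\ge t^*$ is maximizing for small $x$. Thus $x_c>0$, and Theorem 2 is proved.

We finally check Remark 3. For $t\ge2$, formula (2.1) gives $V_2(x)=\frac12\sigma([-\sqrt2x,\sqrt2x])$, which is $\frac12$ at $x=\sqrt2$. As $t\to\infty$, (5.6) gives $G(x)\to\frac2\pi N(\frac12\delta_0+\frac12\delta_x)$. This limit is nondecreasing in $x$. As $x\to\infty$ it tends to $\frac12$, and the corresponding $\omega$ tends to $i/\sqrt2$. By (5.3) it is strictly increasing for large $x$, so it is below $\frac12$ for every $x$.

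### 5.7. Step 7: Proof of Theorem 3

The lower bound follows from Theorem 1(a). For the upper bound write $\boldsymbol\Delta=\mathbf A+\mathbf Y$, where $\mathbf Y$ commutes with $\mathbf S_n$. The idea is that such matrices have too few degrees of freedom to adapt to $\mathbf A$.

Fix $\varepsilon>0$ and $x'>x$ with $V(x')\le V(x)+\varepsilon$. Let $f$ be continuous, even, and nonincreasing on $[0,\infty)$, with $1_{[-x,x]}\le f\le1_{[-x',x']}$. Choose $L$ with $H([L,\infty))<\varepsilon$.

We have $\mathbf A=\mathbf T^{1/2}\mathbf U\boldsymbol\Lambda\mathbf U^T\mathbf T^{1/2}$, where $\mathbf U$ is Haar distributed on $SO(p)$ and $\boldsymbol\Lambda$ is diagonal with ordered entries. Let $\boldsymbol\Lambda_0$ contain the corresponding quantiles of $\sigma$, so that $\|\boldsymbol\Lambda-\boldsymbol\Lambda_0\|_2\to0$ in probability. Put

$$\mathbf A_{\mathbf U}=\mathbf Q_L\mathbf T^{1/2}\mathbf U\boldsymbol\Lambda_0\mathbf U^T\mathbf T^{1/2}\mathbf Q_L .$$

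Uniformly in $\mathbf Y$, replacing $\mathbf A$ by $\mathbf A_{\mathbf U}$ changes $p^{-1}\mathrm{tr}f(\mathbf A+\mathbf Y)$ by $O(\varepsilon)+o_P(1)$. Also, $\|\mathbf A_{\mathbf U}\|\le2L$.

Let $z=4iL$ and $\mathbf R=(\mathbf Y-z)^{-1}$. Then

$$(\mathbf A_{\mathbf U}+\mathbf Y-z)^{-1}=\mathbf R\sum_{j\ge0}(-\mathbf A_{\mathbf U}\mathbf R)^j,\qquad\|\mathbf A_{\mathbf U}\mathbf R\|\le\tfrac12 .$$

By the Stone–Weierstrass theorem, there is a noncommutative polynomial $\Pi$, independent of $p$, $\mathbf U$ and $\mathbf Y$, such that

$$\Phi(\mathbf U,\mathbf R)=\operatorname{Re}\,p^{-1}\mathrm{tr}\,\Pi(\mathbf A_{\mathbf U},\mathbf R,\mathbf R^*)$$

is within $\varepsilon$ of $p^{-1}\mathrm{tr}f(\mathbf A_{\mathbf U}+\mathbf Y)$. On $\|\mathbf R\|\le1/(4L)$, the function $\Phi$ is Lipschitz in both arguments for $\|\cdot\|_2$, uniformly in $p$. Let $\bar\Phi(\mathbf R)$ be its Haar average over $\mathbf U$, with $\mathbf R$ held fixed.

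Split $[0,\infty)$ into $k$ intervals of $H$-measure $1/k$, and let $\mathbf P_1,\dots,\mathbf P_k$ be the corresponding spectral projections of $\mathbf T$. Since $\mathbf R$ commutes with $\mathbf S_n$, (5.13) gives

$$\Big\|\mathbf R-\sum_j\mathbf P_j\mathbf R\mathbf P_j\Big\|_2\to0$$

uniformly over the admissible $\mathbf Y$.

For large $p$, the complex block-diagonal matrices of norm at most $1/(4L)$ form a ball of real dimension at most $3p^2/k$. This ball has a $\delta$-net with at most $(1+1/(2L\delta))^{3p^2/k}$ points. Choose $\delta$ small in terms of $\varepsilon$ and the Lipschitz constant, and then choose $k$ large. By (F4) and a union bound, $|\Phi(\mathbf U,\cdot)-\bar\Phi|\le2\varepsilon$ on the whole ball, with probability tending to one.

Undoing the approximations, we obtain, simultaneously for all admissible $\mathbf Y$,

$$G^{\mathbf A+\mathbf Y}(x)\le\sup_{\mathbf Y_0}E\,G^{\mathbf Y_0+\mathbf T^{1/2}\mathbf U\boldsymbol\Lambda_0\mathbf U^T\mathbf T^{1/2}}(x')+O(\varepsilon)+o_P(1),$$

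where the supremum is over nonrandom symmetric matrices. By Proposition 2.1, the right-hand side is at most $V(x)+O(\varepsilon)+o_P(1)$. Theorem 3 follows.

### 5.8. Step 8: Proof of Theorem 4 and Corollary 3.1

With $\xi$ and $\tau$ as in (F2), we first prove that

$$\tau\rho(\mathbf Y+\mathbf C\xi\mathbf C^T)\ge\tau\rho(\mathbf C\xi\mathbf C^T).\tag{5.16}$$

For $\rho(y)=|y|^q$ with $q\ge1$, this follows from the symmetry $\xi\mapsto-\xi$ and the triangle inequality. For $0<q<1$, $|y|^q$ is a positive multiple of $\int_0^\infty\log(1+y^2/\eta^2)\eta^{q-1}d\eta$. So it suffices to treat $\log(\eta^2+y^2)$ for each $\eta>0$.

By continuity, assume that $\mathbf C$ is invertible. Put $\mathbf B=\eta(\mathbf C^T\mathbf C)^{-1}$ and $\mathbf K=\mathbf Y'-i\mathbf B$. The Fuglede–Kadison determinant is multiplicative [11], and therefore

$$\tfrac12\tau\log\big(\eta^2+(\mathbf Y+\mathbf C\xi\mathbf C^T)^2\big)=\tau\log(\mathbf C\mathbf C^T)+\operatorname{Re}\tau\log(-\xi-\mathbf K).$$

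The functions $m(z)=\tau(\xi+\mathbf K-z)^{-1}$ and $m_0(z)=\tau(\mathbf K-z)^{-1}$ are analytic, with positive imaginary part, on $\operatorname{Im}z\ge0$. Additivity of the $R$-transform gives $m(z)=m_0(z+m(z))$ for large $|z|$, and hence on the whole closed half-plane. Differentiation, as for (5.4), shows that

$$\tau\log(z-\xi-\mathbf K)=\tau\log(z+m(z)-\mathbf K)+\tfrac12m(z)^2 .$$

Write $m(0)=u+iv$, and for $w>0$ put

$$f(w)=\operatorname{Re}\tau\log(u+iw-\mathbf K)-\tfrac12w^2 .$$

Then $f'(w)=\operatorname{Im}m_0(u+iw)-w$, which vanishes at $w=v$. By the Nevanlinna representation, $w^{-1}\operatorname{Im}m_0(u+iw)$ is nonincreasing. So $v$ maximizes $f$. For symmetric $\mathbf D$ and positive definite $\mathbf D'$ we have $|\det(\mathbf D+i\mathbf D')|\ge\det\mathbf D'$. Hence

$$\operatorname{Re}\tau\log(-\xi-\mathbf K)=\tfrac12u^2+\max_{w>0}f(w)\ge\max_{w>0}\big\{\tau\log(\mathbf B+w)-\tfrac12w^2\big\}.$$

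When $\mathbf Y=0$, symmetry gives $u=0$ and equality holds. This proves (5.16).

Now fix $\beta<\int\rho\,dF_H$. By the reduction (5.12), it is enough to find $M$ such that

$$\int\min(\rho,M)\,dF^{\mathbf Y+\mathbf C\mathbf W\mathbf C^T}\ge\beta-o_P(1)$$

for all nonrandom sequences $\mathbf Y$ and $\mathbf C$ with $F^{\mathbf C\mathbf C^T}\to H$. Choose $M_0$, $\varepsilon>0$, $L$ and $L'>3L$, in this order, so that

$$\int\min(\rho,M_0)\,dF_H-10\varepsilon M_0>\beta,\qquad H([L,\infty))<\varepsilon,\qquad2\varepsilon\rho(L'-3L)>\beta .$$

Put $M=\rho(L'+3L)$. With probability tending to one, $\mathbf C\mathbf W\mathbf C^T$ has at most $2\varepsilon p$ singular values above $3L$. If $\mathbf Y$ has more than $4\varepsilon p$ singular values above $L'$, then the sum has more than $2\varepsilon p$ above $L'-3L$, and the required bound follows.

Otherwise, let $\mathbf Q$ project onto the intersection of the spectral subspaces $\{|\mathbf Y|\le L'\}$ and $\{\mathbf C\mathbf C^T\le L\}$. Its corank is at most $5\varepsilon p$, and $\mathbf Q\mathbf Y\mathbf Q$ and $\mathbf Q\mathbf C$ are bounded. Compression does not increase singular values. By (F2), (5.16), Step 2 and the rank inequality,

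$$\begin{aligned}\int\min(\rho,M)\,dF^{\mathbf Y+\mathbf C\mathbf W\mathbf C^T}&\ge\int\rho\,dF^{\mathbf Q(\mathbf Y+\mathbf C\mathbf W\mathbf C^T)\mathbf Q}-o_P(1)\\&\ge\int\rho\,dF^{\mathbf Q\mathbf C\mathbf W\mathbf C^T\mathbf Q}-o_P(1)\ \ge\ \beta-o_P(1).\end{aligned}$$

Equality for $\mathbf S_n$ follows from [19], applied along arbitrary sequences in $\mathcal T_p$, and bounded convergence. This proves Theorem 4.

For Corollary 3.1, if (2.3) holds, then $\mathbf S_n$ satisfies (3.1) by Theorem 2. Suppose that (2.3) fails, and take $\rho(y)=\log(1+y^2)$. The rank inequality gives $1-G(x)\le2H([x/3,\infty))$, so $\int\rho\,dF_H<\infty$. For an estimator satisfying (3.1), the left-hand side in Theorem 4 would be at most

$$\int_0^\infty(1-V(x))\rho'(x)\,dx<\int_0^\infty(1-G(x))\rho'(x)\,dx=\int\rho\,dF_H .$$

The inequality is strict because $V>G$ on $(0,x_c)$. This contradicts Theorem 4 and completes the proof.
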